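# Convergence of differentially positive systems: a proof by arc length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a $C^2$ system that is strictly differentially positive, for a continuous cone field, in a compact forward invariant set. A theorem of Forni states that if every conal curve leaves the set, then almost every trajectory from the set converges to a fixed point. We prove it by showing that almost every such trajectory has finite length. When the boundary of the set has zero volume, two elementary lemmas and one integration along a conal arc suffice. A distortion estimate removes the condition on the boundary. The proof uses neither the Hilbert metric nor any analysis of limit sets.

## I. Introduction

When a linear flow maps a cone strictly into itself, the solutions inside the cone outgrow, at an exponential rate, those that never enter the cone or its opposite [2]. Differential positivity, introduced by Forni and Sepulchre [7], imposes this structure on the linearization of a nonlinear flow, with a cone that may depend on the state.

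For strongly monotone systems, convergence from almost every initial condition goes back to Hirsch [8]; see also [5], [16]. Forni [6, Theorem 4] states the differential counterpart on compact sets and derives it from the contraction of the Hilbert metric. The closest later result that we know is due to Niu, Wang and Zhang [11]. It concerns globally orderable manifolds and has different hypotheses. Its proof rests on the non-ordering of limit sets and on a limit set dichotomy, both developed in [10].

This paper proves [6, Theorem 4] by comparing lengths. On a trajectory of infinite length the velocity never enters the cone or its opposite, so it is exponentially small compared with the differential of the flow. This forces a series
$$S(x)=\sum_{k\ge0}\theta^k\|\partial\psi_{kT}(x)\|,\qquad 0<\theta<1,$$
to diverge. But the integral of $\|\partial\psi_{kT}\|$ along an arc pointing well inside the cones is comparable to the length of the image arc, and that length is bounded. Hence $S$ is finite almost everywhere.

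Sections II and III fix the setting and prove the two lemmas. Section IV proves the convergence theorem. It also deduces the limit cycle theorem [6, Theorem 6], for connected sets, from the first lemma. Section V specializes the argument to cooperative systems.

## II. Cone fields

The setting is that of [6]. Let $\mathcal X$ be a smooth Riemannian manifold. We write $|v|$ for the norm of a tangent vector, $\|A\|$ for the operator norm, $d$ for distance, $\ell$ for length and $\partial\psi$ for the differential of a map. Null sets refer to the Riemannian volume.

For small $\varepsilon\ge0$, smooth functions $K_i$ on $T\mathcal X$ define closed, convex, solid and pointed cones
$$\mathcal K_\varepsilon(x)=\{0\}\cup\{v\in T_x\mathcal X\setminus\{0\}:\kappa(x,v)\ge\varepsilon\},\qquad \kappa(x,v):=\inf_i K_i(x,v/|v|).$$
The cone field is understood to be continuous, in the sense that $\kappa$ is continuous. This is automatic for finitely many $K_i$, as for the polyhedral and quadratic cone fields of [6]. We put $\mathcal K:=\mathcal K_0$ and $\pm\mathcal K:=\mathcal K\cup-\mathcal K$, and we omit base points when they are clear.

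A *conal arc* is a $C^1$ curve on a compact interval with velocity in $\mathcal K\setminus\{0\}$. A *conal curve* is a unit speed curve defined on all of $\mathbb R$ with velocity in $\mathcal K$.

Given $\varepsilon>0$ and a compact set $\mathcal N\subseteq\mathcal X$, there is $r\in(0,1)$ such that, at every point of $\mathcal N$,
$$v\in\mathcal K_\varepsilon,\ \ |w|\le r|v|\quad\Longrightarrow\quad v+w,\ v-w\in\mathcal K, \tag{1}$$
$$v+w,\ v-w\in\mathcal K\quad\Longrightarrow\quad r|w|\le|v|. \tag{2}$$
Property (1) holds because the unit vectors of $\mathcal K_\varepsilon$ over $\mathcal N$ form a compact subset of the open set $\{\kappa>0\}$. If (2) failed for every $r$, we could take $|w|=1$ and $v\to0$. In the limit we would find a unit vector in $\mathcal K\cap-\mathcal K$.

## III. Differential positivity

### A. Differential positivity in a compact set

Let $\Sigma$ be a forward complete system $\dot x=f(x)$ on $\mathcal X$, with $f\in C^2$ and flow $\psi_t$. The velocity solves the linearized equation:
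$$f(\psi_t(x))=\partial\psi_t(x)f(x). \tag{3}$$

Let $\mathcal C$ be compact and forward invariant. The system is *strictly differentially positive* in $\mathcal C$ if there are $T,\varepsilon>0$ such that, for all $x\in\mathcal C$,
$$\partial\psi_t(x)\mathcal K(x)\subseteq\mathcal K(\psi_t(x))\ \ (t\ge0),\qquad \partial\psi_t(x)\mathcal K(x)\subseteq\mathcal K_{2\varepsilon}(\psi_t(x))\ \ (t\ge T). \tag{4}$$
Writing the constant as $2\varepsilon$ is only a convenience. From now on we assume (4), fix a compact neighborhood $\mathcal N$ of $\mathcal C$, take $r$ as in (1)–(2), and set
$$\theta:=1-r^2 .$$

### B. Growth inside and outside the cone

The first lemma is a form of exponential separation [2], [13]. It takes the place of the Hilbert metric estimate [7, Theorem 2]. We prove it by the classical device of subtracting a fixed fraction of a positive vector at each step.

**Lemma 1.**

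(a) If $x,y\in\mathcal N$ and a linear map $A$ sends $\mathcal K(x)$ into $\mathcal K(y)$, then
$$r^2\|A\|\,|v|\le|Av|\qquad\text{for all }v\in\mathcal K_\varepsilon(x).$$

(b) If $x\in\mathcal C$ and $A=\partial\psi_{kT}(x)$ for an integer $k\ge0$, then
$$|Aw|\le r^{-2}\theta^k\|A\|\,|w|\qquad\text{whenever }Aw\notin\pm\mathcal K.$$

*Proof.* (a) If $|w|=r|v|$, then $Av\pm Aw\in\mathcal K$ by (1), so $r|Aw|\le|Av|$ by (2). Maximize over $w$.

(b) Take $v\in\mathcal K_\varepsilon(x)$ with $r|v|=|w|$, and let $v_j,w_j$ be the images of $v,w$ under $\partial\psi_{jT}(x)$. By (4), $w_j\notin\pm\mathcal K$ for $j\le k$. We claim that $\theta^jv_j\pm w_j\in\mathcal K$ for $j\le k$, with both signs. For $j=0$ this is (1).

Assume the claim for $j-1$ and put $u=\theta^{j-1}v_j$. By (4), $u$ and $u\pm w_j$ lie in $\mathcal K_\varepsilon$. Moreover $|u\pm w_j|>r|u|$, since otherwise (1) would give $\mp w_j=u-(u\pm w_j)\in\mathcal K$. Hence (1) gives $(u\pm w_j)-r^2u\in\mathcal K$, which is the claim for $j$.

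Finally, (2) gives $r|Aw|\le\theta^k|Av|\le\theta^k\|A\|\,|w|/r$. ∎

### C. Length of conal arcs

The second lemma turns the hypothesis of the convergence theorem into a uniform bound.

**Lemma 2.** If $\mathcal C$ contains no conal curve, there are a neighborhood $\mathcal U\subseteq\mathcal N$ of $\mathcal C$ and $L<\infty$ such that every conal arc in $\mathcal U$ has length at most $L$.

*Proof.* We take a limit of long arcs, making sure that the limit is differentiable. Let $P_k$ be the set of unit vectors in $\bigcup_{x\in\mathcal C}\partial\psi_{kT}(x)\mathcal K_\varepsilon(x)$. These compact sets decrease to a compact set $P$.

Suppose that $u\ne u'$ in $P$ have the same base point. The segment from $u$ to $-u'$ avoids $0$, so by connectedness it contains some $w\notin\pm\mathcal K$. For each $k$ we have $u=Av$ and $u'=Av'$, with $v,v'\in\mathcal K_\varepsilon$ and the same $A=\partial\psi_{kT}(x)$. Lemma 1(a) gives $\|A\|\,|A^{-1}w|\le r^{-2}$, and then Lemma 1(b) gives $|w|\le r^{-4}\theta^k$. This is false for large $k$. So $P$ is a compact graph, and it defines a continuous vector field $p$ on a subset of $\mathcal C$. (This is the Perron–Frobenius vector field of [7].)

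If the lemma fails, there are arbitrarily long conal arcs arbitrarily close to $\mathcal C$. For each $k$, their images under $\psi_{(k+1)T}$ provide a unit speed curve $\sigma_k:[-k,k]\to\mathcal N$ with velocity within $1/k$ of $P_k$, in a fixed metric on $T\mathcal X$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to some $\sigma:\mathbb R\to\mathcal C$. Along it, every accumulation point of $\dot\sigma_k(s)$ lies in $P$, so $\dot\sigma_k(s)\to p(\sigma(s))$. Dominated convergence in charts gives $\dot\sigma=p\circ\sigma$. Thus $\sigma$ is a conal curve in $\mathcal C$, a contradiction. ∎

## IV. Asymptotic behavior

### A. Fixed points and limit cycles

The hypothesis of [6, Theorem 4] is that each conal curve through a point of $\mathcal C$ leaves $\mathcal C$ in both directions. In particular $\mathcal C$ contains no conal curve, so that theorem is contained in the following one.

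**Theorem 1.** Let $\Sigma$ be strictly differentially positive in a compact forward invariant set $\mathcal C$ that contains no conal curve. Then, for almost every $x\in\mathcal C$, the forward trajectory from $x$ has finite length and converges to a fixed point.

**Remark 1.** The use of (3), and the distinction according to whether $f$ enters $\pm\mathcal K$, come from [6], [7]. Linearization was used earlier for generic convergence of monotone flows in [12]. Bounding derivatives almost everywhere by the growth of length or volume is familiar in smooth ergodic theory; see for instance [14]. Our contribution is to combine the two in the single estimate (6) below.

That estimate replaces the discussion of basins of attraction in [6], and it settles two points which that discussion leaves open. A nonconvergent trajectory might approach a continuum of fixed points, so its speed need not stay away from zero along any sequence. Also, a bound on the dimension of each basin does not control a possibly uncountable union of basins. The length bound of Lemma 2 is used in [6] without proof. The completeness assumption [6, Assumption 1] is not needed here.

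The second statement is [6, Theorem 6]. We make explicit that $\mathcal C$ is connected, which the proof in [6] uses and which uniqueness requires.

**Theorem 2.** Let $\Sigma$ be strictly differentially positive in a nonempty, compact, connected, forward invariant set $\mathcal C$. Suppose that $f(x)\in\mathcal K_\varepsilon(x)\setminus\{0\}$ on $\mathcal C$ for some $\varepsilon>0$. Then $\mathcal C$ contains exactly one periodic orbit, and this orbit attracts every trajectory from a neighborhood of $\mathcal C$.

### B. Proofs

*Proof of Theorem 1.* Let
$$\mathcal B:=\Big\{x\in\mathcal C:\int_0^\infty|f(\psi_t(x))|\,dt=\infty\Big\}.$$
This set is Borel and forward invariant. A trajectory of finite length in $\mathcal C$ has a limit, which is necessarily a fixed point. It therefore suffices to show that $\mathcal B$ is null.

Near any point, extend a nonzero vector of $\mathcal K_{2\varepsilon}$ to a constant vector field in a chart. This gives a small box filled by parallel *segments* with velocity in $\mathcal K_\varepsilon$. As in [8], [11], Fubini's theorem reduces the problem to showing that $\mathcal B$ meets each segment in a set of zero length.

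[**(i)** the series diverges on $\mathcal B$] Let $x\in\mathcal B$. If $f(\psi_t(x))\in\pm\mathcal K$ for some $t$, then by (3) and (4) the rest of the trajectory is conal up to orientation. Its length is then at most $L$, contrary to $x\in\mathcal B$. Hence Lemma 1(b) applies to $w=f(x)$:
$$|f(\psi_{kT}(x))|\le r^{-2}\theta^k\|\partial\psi_{kT}(x)\|\,|f(x)|\qquad(x\in\mathcal B,\ k\ge0). \tag{5}$$
By (3), the length traveled during $[kT,(k+1)T]$ is at most a constant times the left side. So $S(x):=\sum_k\theta^k\|\partial\psi_{kT}(x)\|$ is infinite on $\mathcal B$.

[**(ii)** the series is integrable] Let $\gamma$ be a segment contained in $\mathcal C$. Each $\psi_{kT}\circ\gamma$ is a conal arc in $\mathcal C$, so Lemmas 1(a) and 2 give
$$\int S(\gamma(s))\,|\dot\gamma(s)|\,ds\ \le\ r^{-2}\sum_{k\ge0}\theta^k\,\ell(\psi_{kT}\circ\gamma)\ \le\ r^{-4}L. \tag{6}$$
Thus $S$ is finite almost everywhere on $\gamma$, and $\mathcal B\cap\operatorname{int}\mathcal C$ is null.

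*This completes the proof whenever the boundary of $\mathcal C$ is null*, for example when $\mathcal C$ is a region with piecewise smooth boundary. Since [6] states no regularity condition on its regions, we add two steps that cover an arbitrary compact set.

[**(iii)** arbitrary boundary: expansion near $\mathcal B$] Fix $m$ with $\theta^m\le r^4/10$, and put $g:=\psi_{mT}$ and $\lambda:=r^2\|\partial g\|$. By (5),
$$|f\circ g|\le\lambda|f|/10\quad\text{on }\mathcal B.$$
The trajectory from $x\in\mathcal C$ to $g(x)$ has length at most $M|f(x)|$, for a constant $M$. Choose $\eta>0$ so that $\lambda$ differs by at most $1$ between points of $\mathcal C$ at distance at most $2M\eta$.

No $x\in\mathcal B$ satisfies both $\lambda(x)\le4$ and $|f(x)|\le\eta$. Otherwise induction would give $d(x,g^j(x))\le2M\eta$, $\lambda(g^j(x))\le5$ and $|f(g^j(x))|\le2^{-j}\eta$ for all $j$, and the trajectory would have finite length.

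Let $\delta:=\frac\eta4\min_{\mathcal C}\lambda>0$ and $h:=|f|+\delta$. On $\mathcal B$ we now have $\lambda h\ge4\delta$, and therefore $h\circ g\le(\frac1{10}+\frac14)\lambda h$. By continuity and compactness there is $\rho>0$ such that the set $\mathcal V:=\{x:d(x,\mathcal B)<\rho\}$ satisfies $\mathcal V\cup g(\mathcal V)\subseteq\mathcal U$, and such that $\partial g\,\mathcal K\subseteq\mathcal K_\varepsilon$ and $h\circ g\le\lambda h/2$ on $\mathcal V$. Lemma 1(a) gives
$$\frac{|\partial g(x)v|}{h(g(x))}\ \ge\ 2\,\frac{|v|}{h(x)}\qquad(x\in\mathcal V,\ v\in\mathcal K_\varepsilon(x)). \tag{7}$$

[**(iv)** arbitrary boundary: no density points] Fix any segment $\gamma$. Let $I$ be a nondegenerate compact interval that meets $\gamma^{-1}(\mathcal B)$ and is so short that $\gamma(I)\subseteq\mathcal V$. Put $\gamma_j:=g^j\circ\gamma|_I$ and $a_j:=|\dot\gamma_j|$. The constants $c_1,c_2,D$ below do not depend on $I$.

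As long as $\gamma_0,\dots,\gamma_{k-1}$ lie in $\mathcal V$, the arcs $\gamma_0,\dots,\gamma_k$ lie in $\mathcal U$ and have velocity in $\mathcal K_\varepsilon$. Then $\ell(\gamma_k)\le L$, and (7) gives $a_j\le c_12^{j-k}a_k$ for $j\le k$. Hence there is a first $k$ for which $\gamma_k$ is not contained in $\mathcal V$, and for this $k$ we have $\sum_{j\le k}\ell(\gamma_j)\le2c_1L$.

Let $\ddot\gamma_j$ denote the covariant acceleration. Put $e_0:=\ddot\gamma_0$ and $e_j:=\ddot\gamma_j-\partial g\,\ddot\gamma_{j-1}$. Since $g$ is $C^2$ and $a_{j-1}\le c_1a_j$, the chain rule gives $|e_j|\le c_2a_j^2$. Lemma 1(a) gives $\|\partial g^{k-j}(\gamma_j)\|\le r^{-2}a_k/a_j$. Therefore
$$|\dot a_k|\le|\ddot\gamma_k|=\Big|\sum_{j\le k}\partial g^{k-j}(\gamma_j)\,e_j\Big|\le c_2r^{-2}\,a_k\sum_{j\le k}a_j .$$
Dividing by $a_k$ and integrating, we get $\max_Ia_k\le D\min_Ia_k$, with $D:=\exp(2c_1c_2r^{-2}L)$.

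The arc $\gamma_k$ contains a point of $\mathcal B$ and a point at distance at least $\rho$ from $\mathcal B$. So it has an open subarc $\gamma_k|_J$ of length $\rho$ that misses $\mathcal B$. By forward invariance $\gamma(J)$ misses $\mathcal B$ too, and $|J|/|I|\ge\rho/(DL)$. Thus no point of $\gamma^{-1}(\mathcal B)$ is a density point. By Lebesgue's density theorem, this set is null. ∎

**Remark 2.** The lemmas and steps (i)–(ii) use only $f\in C^1$. Step (iv) is the standard distortion argument by which $C^2$ horseshoes have zero volume [4]; see also [1]. Such an argument is to be expected for arbitrary compact sets, because $\mathcal C$ may then be a suspended horseshoe, and $C^1$ horseshoes can have positive measure [3].

The next proof obtains periodicity from asymptotic phase, an idea found in [15] and [9].

*Proof of Theorem 2.* We may use the same $\varepsilon$ in (4) and in the hypothesis on $f$.

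[**(i)** asymptotic phase] Lemma 1(a) with $v=f(x)$ shows that $A=\partial\psi_{kT}(x)$ is bounded uniformly in $k$ and $x\in\mathcal C$. Put $c:=1/(r\min_{\mathcal C}|f|)$ and let $w\in T_x\mathcal X$. By (1), the vector $A(w-\alpha f(x))$ moves from $\mathcal K$ to $-\mathcal K$ as $\alpha$ runs from $-c|w|$ to $c|w|$. For some such $\alpha$ it is therefore zero or outside $\pm\mathcal K$. By Lemma 1(b), we can fix $\tau=kT$, independent of $x$ and $w$, so that for this $\alpha$
$$|\partial\psi_\tau(x)w-\alpha f(\psi_\tau(x))|\le|w|/4 .$$

Write $y=\exp_xw$ and expand to first order, uniformly in $x\in\mathcal C$. We obtain $\rho\in(0,\tau/c)$ such that, whenever $x\in\mathcal C$ and $d(x,y)\le\rho$,
$$d(\psi_\tau(y),\psi_{\tau+\alpha}(x))\le\tfrac12d(x,y)\quad\text{for some }|\alpha|\le c\,d(x,y).$$
Since $\psi_{\tau+\alpha}(x)\in\mathcal C$, this can be iterated. The time shifts sum to some $\beta$ with $|\beta|\le2c\rho$, and
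$$d(\psi_t(y),\psi_{t+\beta}(x))\to0\qquad(t\to\infty). \tag{8}$$

[**(ii)** periodicity] By (8), $x$ and $y$ have the same $\omega$-limit set. Since $\mathcal C$ is connected, all points within $\rho$ of $\mathcal C$ share one $\omega$-limit set $\Omega\subseteq\mathcal C$.

By compactness there are $x\in\mathcal C$ and $q>2c\rho$ with $d(x,\psi_q(x))\le\rho$. Applying (8) to $y=\psi_q(x)$ shows that $\psi_{q-\beta}$ fixes every point of $\Omega$, where $q-\beta>0$. As $f$ does not vanish on $\mathcal C$, any $z\in\Omega$ lies on a periodic orbit, and $\Omega=\omega(z)$ is that orbit. Every periodic orbit in $\mathcal C$ is its own $\omega$-limit set, so it equals $\Omega$. ∎

## V. Example: cooperative systems

Let $\mathcal X=\mathbb R^n$ and $K_i(x,v)=v_i$, so that $\mathcal K=\mathbb R^n_+$. Suppose that $f$ is $C^1$, and that $\partial f$ is irreducible with nonnegative off-diagonal entries on a compact forward invariant set $\mathcal C$ with null boundary. Then $\partial\psi_t(x)$ has positive entries for $x\in\mathcal C$ and $t>0$ [16, Chapter 4], and compactness gives (4).

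Here the length bound is immediate. Since $|v|\le\mathbf 1^Tv$ on $\mathbb R^n_+$, conal arcs in $\mathcal C$ have length at most $\max_{\mathcal C}\mathbf 1^Tx-\min_{\mathcal C}\mathbf 1^Tx$. Lemma 1 and steps (i)–(ii) of the proof of Theorem 1 therefore give the classical conclusion that almost every trajectory from $\mathcal C$ converges to a single fixed point. No assumption on the set of fixed points is needed.

## VI. Conclusion

In a compact forward invariant set that contains no conal curve, strict differential positivity bounds the length of conal arcs, and this bound makes almost every trajectory finite in length. For regions with null boundary, the passage from arcs to trajectories is the single integration (6). The same linear estimate also gives the limit cycle theorem on connected sets.
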